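# The Sensitivity of Newton's Method for Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract.* The least-norm Newton method for $f(x)\le 0$, $g(x)=0$ converges quadratically near a solution at which $g'$ has full rank and the linearized system has a solution satisfying its inequalities strictly. We ask how far the limit can move when a starting point near such a solution moves by a small amount $\delta$. For polynomials with rational coefficients in $k$ variables, it moves by at most $\delta^{\exp(-C(\log\log 1/\delta)^{\gamma})}$ with $\gamma=1-1/(k+1)$. For each $k\ge7$ we construct a system of convex quadratic inequalities whose worst case obeys a lower bound of the same form with $\gamma=1-1/(k-5)$. In particular, the limit need not be Hölder continuous.

## 1. Introduction

The Newton method of [Robinson (1972)], a relative of that in [Pshenichnyi (1970)], treats the system

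$$f(x)\le 0,\qquad g(x)=0,\qquad x\in\mathbb R^k, \tag{1.1}$$

by moving at each step to the nearest solution of the linearized system. In [Daniel (1973)] it was shown to converge with an estimate $\|x_n-x^*\|\le cq^{2^n}$, $q<1$. The hypotheses are that the derivatives are Lipschitz, $g'$ has full rank, the linearized inequalities can be satisfied strictly, and the first step is short enough.

Since Eq. (1.1) usually has a continuum of solutions, $x^*=\Phi(x_0)$ depends on the starting point. If $x_0$ is known or stored only to within $\delta$, a second term must be added to the error estimate. The least term which serves for all starting points in a set $U$ is

$$\omega_U(\delta)=\sup\{\|\Phi(x)-\Phi(\tilde x)\| : x,\tilde x\in U,\ \|x-\tilde x\|\le\delta\}. \tag{1.2}$$

We study this term. The norm is Euclidean, logarithms are natural, and $\Lambda$ always stands for $\log(1/\delta)$.

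For smooth equations of full rank, $\Phi$ is smooth [Beyn (1993)]; see also [Zhang (2020)]. For strongly regular generalized equations, whose solutions are isolated, the Newton sequence depends in a Lipschitz manner on the data [Dontchev–Rockafellar (2010)]. Under metric regularity there is a similar result for the set of all convergent Newton sequences [Aragón Artacho et al. (2011)], but it does not control the sequence selected by least-norm steps. A single such step solves a quadratic program. Under the present hypotheses, solutions of such programs are Hölder continuous of order $\frac12$ in the data (compare [Daniel (1974)]) and need not be Lipschitz [Robinson (1982)]. Applying the Hölder bound $n$ times gives a multiple of $\delta^{2^{-n}}+q^{2^n}$, and hence $\omega_U(\delta)\le\exp(-c\sqrt\Lambda)$.

For analytic $f$ and $g$, near a solution satisfying the rank and strictness conditions, we replace $\sqrt\Lambda$ by $\Lambda^{1-\varepsilon}$ for every $\varepsilon>0$. For polynomials with rational coefficients we obtain the bound

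$$\exp\big(-\Lambda\, e^{-C(\log\Lambda)^{\gamma}}\big) \tag{1.3}$$

with $\gamma=1-1/(k+1)$. The form of this bound cannot be improved. For each $k\ge7$, a fixed system of convex quadratic inequalities with integer coefficients has $\omega_U(\delta)$ bounded below by an expression (1.3) with $\gamma=1-1/(k-5)$. Thus the best exponent is $1-1/k+O(1/k^2)$.

Section 2 collects the properties of one step. Section 3 shows that a heavy loss of accuracy cannot be sustained over many steps. The example is built in Section 4, and the theorem is assembled in Section 5.

## 2. The Algorithm

Throughout, $f$ and $g$ are real analytic. Let $S(x)$ be the set of $w$ with

$$f(x)+f'(x)(w-x)\le0,\qquad g(x)+g'(x)(w-x)=0, \tag{2.1}$$

and let $N(x)$ be the point of $S(x)$ nearest to $x$. The algorithm is $x_{n+1}=N(x_n)$. We call $x$ *regular* if the rows of $g'(x)$ are independent and some $\hat x\in S(x)$ satisfies all the inequalities in Eq. (2.1) strictly. These are conditions (3.1) and (2.4) of [Daniel (1973)], imposed at $x$.

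Let $\bar x$ be regular, and let $K$ be a small closed coordinate cube with rational vertices and with $\bar x$ in its interior. On $K$ the matrix $g'(x)$ has a bounded right inverse. Using it to correct the point $\hat x$ belonging to $\bar x$, we get for each $x\in K$ a uniformly bounded $\hat x\in S(x)$ which satisfies the inequalities with a fixed margin. So $N$ is defined and bounded on $K$. The point $N(x)\in S(x)$ is characterized by the existence of multipliers with

$$x-N(x)=f'(x)^T\lambda+g'(x)^T\nu,\qquad \lambda\ge0,\qquad \lambda^T[f(x)+f'(x)(N(x)-x)]=0. \tag{2.2}$$

Taking the scalar product of the first equation with $N(x)-\hat x$ gives $\|\lambda\|\le C\|N(x)-x\|$, and the right inverse gives a like bound for $\nu$. Taking it with $x-N(x)$ gives $\|N(x)-x\|^2=\lambda^Tf(x)+\nu^Tg(x)$. Hence

$$\|N(x)-x\|\le C\big(\|f(x)^+\|+\|g(x)\|\big).$$

By Taylor's formula, $\|x_{n+1}-x_n\|\le C\|x_n-x_{n-1}\|^2$ while the iterates lie in $K$, as in [Daniel (1973)]. If $\bar x$ is a solution, it therefore has a neighborhood from which the iterates stay in $K$ and satisfy

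$$\|x_n-\Phi(x_0)\|\le e^{-2^n}. \tag{2.3}$$

Next we check that $N$ satisfies a Lipschitz condition at each fixed $x\in K$, a fact of the kind proved in [Robinson (1982)]. Let $\Pi(a,b,c)$ be the projection of $a$ on $\{w: f'(x)w\le b,\ g'(x)w=c\}$, when this set is nonempty. The graph of $\Pi$ is a finite union of polyhedra. By [Robinson (1981)], such a map satisfies $\|\Pi(\tilde d)-\Pi(d)\|\le C\|\tilde d-d\|$ for each fixed $d$ in its domain and all $\tilde d$ in its domain near $d$.

Now $N(x)=\Pi\big(x,\ f'(x)x-f(x),\ g'(x)x-g(x)\big)$. If $\tilde x\in K$ and $w=N(\tilde x)$ has multipliers $\tilde\lambda,\tilde\nu$, then Eq. (2.2) shows that

$$w=\Pi\big(w+f'(x)^T\tilde\lambda+g'(x)^T\tilde\nu,\ \ f'(x)w-f(\tilde x)-f'(\tilde x)(w-\tilde x),\ \ g'(x)w\big).$$

Because $w$, $\tilde\lambda$, and $\tilde\nu$ are bounded, the two arguments of $\Pi$ differ by $O(\|\tilde x-x\|)$. Since $N$ is also bounded, we conclude that

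$$\sup_{\tilde x\in K,\ \tilde x\ne x}\frac{\|N(\tilde x)-N(x)\|}{\|\tilde x-x\|}<\infty\qquad\text{for each }x\in K. \tag{2.4}$$

This supremum need not be bounded as $x$ varies.

Finally, by Carathéodory's theorem we may take the gradients used in Eq. (2.2) to be independent. If $F$ consists of the corresponding components of $f$ and $g$, then

$$N(x)=x-F'(x)^T[F'(x)F'(x)^T]^{-1}F(x). \tag{2.5}$$

Let $T:K\to K$ be $N$ followed by the projection on $K$. We have established the following.

(2.6) **Proposition.** The map $T$ and each of its iterates have property (2.4). If $\bar x$ solves Eq. (1.1), then Newton sequences starting near $\bar x$ are orbits of $T$ and satisfy Eq. (2.3). If $f$ and $g$ are polynomials with rational coefficients, then $K$ is a finite union of sets, described by sign conditions on integer polynomials, on each of which $T$ is a rational map with rational coefficients and nonvanishing denominator.

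## 3. The Loss of Accuracy over Many Steps

We write "subanalytic" for "globally subanalytic", and use the following standard facts [van den Dries–Miller (1996)].

* Subanalytic sets include semialgebraic sets and the graphs of analytic functions restricted to compact cubes. Any set defined from subanalytic sets by a first-order formula is subanalytic.
* The discontinuities of a subanalytic function on a nonempty set $V$ form a set of dimension less than $\dim V$.
* A subanalytic function of $s\in(0,1)$ is bounded near $0$ by a power of $1/s$.
* A continuous subanalytic map on a compact set is Hölder continuous.

In particular $T$ is subanalytic. For $z\in K$, let $L_t(z)$ be the least $L\ge1$ such that $\|T^tx-T^tz\|\le L\|x-z\|$ for all $x\in K$. It is finite by Proposition (2.6).

Take positive integers $t_1\le\dots\le t_{k+1}$. Put $V_0=K$, and let $V_i$ be the set of points of $V_{i-1}$ in every neighborhood of which the restriction of $L_{t_i}$ to $V_{i-1}$ is unbounded. These sets are compact and subanalytic. Points of $V_i$ are discontinuities of that restriction, so the dimension falls at each stage until the sets become empty. Thus $V_{k+1}=\emptyset$. Define

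$$\psi_i(s)=\sup\{L_{t_i}(z): z\in V_{i-1},\ \operatorname{dist}(z,V_i)\ge s\},$$

where the distance to the empty set is infinite and an empty supremum is $1$. By compactness, $\psi_i(s)$ is finite for $s>0$. It is also nonincreasing and subanalytic. Hence there is an $H_i\ge1$, depending only on $T$ and $t_1,\dots,t_i$, with

$$\psi_i(s)\le s^{-H_i}\qquad(0<s\le\tfrac12). \tag{3.1}$$

Put $E_0=1$ and $E_i=4H_iE_{i-1}$. In the next estimate, the loss over $t_i$ steps depends only on the shorter times $t_1,\dots,t_{i-1}$.

(3.2) **Proposition.** If $x,\tilde x\in K$ and $\|x-\tilde x\|\le\delta\le2^{-E_{k+1}}$, then for some $i\in\{1,\dots,k+1\}$,

$$\|T^{t_i}x-T^{t_i}\tilde x\|\le\delta^{1/(4E_{i-1})}.$$

*Proof.* Let $\rho_i=\delta^{1/E_i}\le\frac12$. Consider the assertion that some point of $V_i$ lies within $\rho_i$ of both $x$ and $\tilde x$. It is true for $i=0$ and false for $i=k+1$. Choose $i$ so that it is true for $i-1$, with a point $z$, and false for $i$. Then

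$$\operatorname{dist}(z,V_i)\ge\rho_i-\rho_{i-1}\ge\rho_i-\rho_i^4\ge\rho_i^2.$$

By Eq. (3.1), $L_{t_i}(z)\le\rho_i^{-2H_i}=\rho_{i-1}^{-1/2}$. Comparing both images with $T^{t_i}z$, we find that they are at most $2\rho_{i-1}^{1/2}$ apart. This is at most $\rho_{i-1}^{1/4}$, since $\rho_{i-1}\le\frac1{16}$. Q.E.D.

For rational polynomials we bound $H_i$ by quantifier elimination, as is done for Łojasiewicz exponents in [Solernó (1991)]. Say that a set has *size* at most $D$, where $D\ge2$, if it is a finite Boolean combination of sign conditions on integer polynomials of degree at most $D$ whose coefficients are at most $2^D$ in modulus. The number of polynomials is unrestricted. By the degree and bit-size bounds in Theorem 14.16 of [Basu–Pollack–Roy (2006)], a set defined by a prenex formula in such polynomials has size at most $D^c$, where $c$ depends only on the total number of variables.

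(3.3) **Proposition.** If $f$ and $g$ are polynomials with rational coefficients, one may take $H_i\le e^{Ct_i}$, with $C$ independent of $t_1,\dots,t_{k+1}$.

*Proof.* By Proposition (2.6), the pieces of $T^t$ and the formulas valid on them arise from at most $t$ substitutions into a fixed finite list of polynomials. We clear denominators by even powers. Each substitution multiplies by at most a constant both the degree and the logarithm of a bound on the sum of the moduli of the coefficients. So the graph of $T^t$ has size at most $e^{Ct}$.

The graph of $1/\psi_i$ is defined from the graphs of $T^{t_1},\dots,T^{t_i}$ by a formula whose number of variables depends only on $k$. Its size is therefore at most an integer $D\le e^{Ct_i}$, with a larger $C$.

Let $0<s\le2^{-D-2}$ and $w=1/\psi_i(s)\in(0,1]$. A graph has no interior, so some nonzero polynomial in its description vanishes at $(s,w)$. After division by a power of $w$, this reads

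$$p_0(s)=-w\sum_{j\ge1}p_j(s)w^{j-1},\qquad p_0\not\equiv0.$$

The lowest term of $p_0$ dominates, so $|p_0(s)|\ge s^D/2$. The right side is at most $D2^{D+1}w$ in modulus. Hence $w\ge s^{D+2}$. For any $s\le\frac12$, monotonicity now gives $\psi_i(s)\le\psi_i(s^{D+2})\le s^{-(D+2)^2}$. Q.E.D.

## 4. A System of Convex Quadratic Inequalities

In this section a prime on a variable denotes its value one step later.

The idea is as follows. Linearizing $yr=0$ gives $y'=y(1-r'/r)$, so $y$ is magnified when a very small $r$ is suddenly increased. We shall enforce this relation by two inequalities, which works while $y$ is much smaller than $r$. To magnify $y$ greatly, we therefore let $r$ take values near $\sigma^{2^J},\dots,\sigma^4,\sigma^2$, in that order, for a small $\sigma$. Newton steps can square and copy numbers, so the task is to traverse a chain of squarings backwards with little storage. This is the checkpointing problem of automatic differentiation [Griewank (1992)], and our schedule is a multilevel one of the kind familiar there.

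*The program.* Let $p=k-6\ge1$. Consider integer *heights* $0=h_0\le h_1\le\dots\le h_p$, initially zero, and the following $2p$ instructions, where $1\le i\le p$.

* $\mathrm{square}(i)$ adds one to $h_i$. It is allowed if the heights stay ordered.
* $\mathrm{copy}(i)$ sets all of $h_i,\dots,h_p$ equal to $h_{i-1}$. It is allowed if $h_i>h_{i-1}$. Its *level* is the value of $h_p$ just before it.

For a large integer $M$ we define procedures $R_i$, each beginning and ending with $h_{i-1}=\dots=h_p$. The procedure $R_p$ does the following three times for each $j=M,\dots,1$: it applies $\mathrm{square}(p)$ $j$ times and then $\mathrm{copy}(p)$. For $i<p$, the procedure $R_i$ does the following for each $j=M-1,\dots,0$: it repeats the string $\mathrm{square}(p),\dots,\mathrm{square}(i)$ exactly $jM^{p-i}$ times, runs $R_{i+1}$, and then applies $\mathrm{copy}(i)$ if $j>0$.

By downward induction, $R_i$ has $O(M^{p-i+2})$ instructions. If it starts at height $a$, its levels are nonincreasing and take each of the values $a+M^{p-i+1},\dots,a+1$ at least three times. Our program is $R_1$. Thus, with $J=M^p$,

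$$\text{the levels are nonincreasing and take each value }J,\dots,1\text{ at least three times.} \tag{4.1}$$

*The coding.* Number the instructions $1,\dots,2p$, and code instruction $j$ by the binary word $10^j$. The program becomes a word of length $\ell$, with $M\le\ell=O(M^{p+1})$. Continue it by repeating $10^{2p+1}$ forever, and let $\phi\in(0,1)$ have this binary expansion. Instruction $j$ is *current* at step $n$ if $2^n\phi \bmod 1$ lies in the arc $I_j$ of angles whose expansions begin with $10^j1$. The instructions then become current one at a time and in the right order, and none is current for $n\ge\ell$.

All the angles $2^n\phi$ lie in the set $\Gamma\subset\mathbb R/\mathbb Z$ of angles with an expansion containing neither $11$ nor $0^{2p+2}$. This set is compact and contains no dyadic rational. On the unit circle, the chord through the ends of $I_j$ therefore strictly separates the compact sets $\Gamma\cap I_j$ and $\Gamma\setminus I_j$. Perturbing and scaling its equation, we get a real linear form $c_j(u,z)$ on $\mathbb R\times\mathbb C$, with integer coefficients and independent of $M$, such that

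$$c_j(1,e^{2\pi\mathrm i\theta})\ge1\ \text{ on }\Gamma\cap I_j,\qquad c_j(1,e^{2\pi\mathrm i\theta})\le-1\ \text{ on }\Gamma\setminus I_j. \tag{4.2}$$

Write $a_i$ for the form belonging to $\mathrm{square}(i)$ and $b_i$ for that belonging to $\mathrm{copy}(i)$.

*The system.* Let $m=p+4$ and

$$x=(\xi,y,v)\in\mathbb R^k,\qquad \xi=(u,\operatorname{Re}z,\operatorname{Im}z,r_0,\dots,r_p)\in\mathbb R^m.$$

To each coordinate of $\xi$ we attach a list of quadratic forms.

| coordinate | forms |
|---|---|
| $u$ | $u^2$ |
| $\operatorname{Re}z$ | $\operatorname{Re}(z^2)$ |
| $\operatorname{Im}z$ | $\operatorname{Im}(z^2)$ |
| $r_0$ | $ur_0$ |
| $r_i$, $1\le i\le p$ | $r_i^2,\ \ -a_ir_i,\ \ b_ir_{i-1}$ |

Let $\mathcal G$ consist of $yr_p$, $-yr_p$, and all the functions $-\xi_i-P$ with $P$ in the list of $\xi_i$. Our system is

$$f_G(x):=W(\xi,y)+2m\,G(\xi,y)-v\le0\quad(G\in\mathcal G),\qquad W=A(\|\xi\|^2+y^2)+\sum_{i=1}^m\xi_i. \tag{4.3}$$

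Here $A\ge8$ is an integer so large that every $f_G$ is convex. There are $3k-12$ inequalities, and they do not depend on $M$. The origin is a solution. Every point is regular, since $\partial f_G/\partial v=-1$.

*A trial sequence.* We define a sequence directly and verify afterwards that it is Newton's. Let $B\ge3^\ell$ and $\tau_n=\exp(-\ell2^n)$, and let $\bar n$ be the first index with $\tau_{\bar n}\le e^{-1.6B}$. Order symbols refer to $M\to\infty$ and are uniform in $B$ and in $n\le\bar n$; the sign $\asymp$ means equality up to positive factors bounded above and below in terms of $k$. Note that $\log(1/\tau_\ell)=o(B)$ and $\ell<\bar n=O(\log B)$.

Given $\xi$, we determine $\xi'$ as follows. For each $i$, linearize at $\xi$ the functions $-\xi_i-P$ with $P$ in the list of $\xi_i$, and require the largest of their values at $\xi'$ to be zero. This gives

$$u'=\frac{u^2}{1+2u},\qquad z'=\frac{z^2}{1+2z},\qquad r_0'=\frac{u-u'}{1+u}\,r_0,$$

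$$r_i'=\max\Big\{\frac{r_i^2}{1+2r_i},\ \ \frac{a_i'-a_i}{1-a_i}\,r_i,\ \ (b_i-b_i')r_{i-1}-b_ir_{i-1}'\Big\}. \tag{4.4}$$

By the classical conjugacy of Newton's method for a quadratic with squaring, the first two recursions have the solutions

$$u_n=\frac{\tau_n}{1-\tau_n},\qquad z_n=\frac{\zeta_n}{1-\zeta_n},\qquad \zeta_n=\tau_ne^{2\pi\mathrm i2^n\phi}.$$

We use these, and start every $r_i$ at $e^{-B}$. By Eq. (4.2), at step $n$ each $a_i$ and $b_i$ has modulus $\asymp\tau_n$ and is positive exactly when its instruction is current. Also $a_i',b_i'=O(\tau_n^2)$.

Suppose that $0<r_j=o(\tau_n)$ for all $j$, and that no copy is current. We have $r_0'\asymp\tau_nr_0$. Induction on $i$ shows that $r_{i-1}'=O(\tau_nr_{i-1})$, so that the third entry in Eq. (4.4) is negative. Hence

$$r_i'\asymp r_i^2\ \text{ if }\mathrm{square}(i)\text{ is current},\qquad r_i'\asymp\tau_nr_i\ \text{ otherwise.} \tag{4.5}$$

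Suppose instead that $\mathrm{copy}(i)$ is current, and that in addition $r_j=o(\tau_n^pr_{i-1})$ for all $j\ge i$. For $j<i$ we have $r_j'\asymp\tau_nr_j$ as before. For $j=i$ the third entry is $\asymp\tau_nr_{i-1}$ and is the largest. For $j>i$ we have $b_j<0$ and, inductively, $r_{j-1}=o(r_{j-1}')$. So the third entry is $\asymp\tau_nr_{j-1}'$ and is again the largest. Hence

$$r_j'\asymp\tau_n^{\,j-i+1}r_{i-1}\qquad(j\ge i). \tag{4.6}$$

Let $h_i$ be the heights reached before step $n$. We claim that

$$\log(1/r_{i,n})=2^{h_i}B\,(1+o(1))\quad(n\le\ell),\qquad r_{i,n}=\tau_ne^{-B+o(B)}\quad(\ell\le n\le\bar n). \tag{4.7}$$

The quantity $\max_i|2^{-h_i}\log(1/r_i)-B|$ starts at zero. By Eqs. (4.5) and (4.6) it grows by $O(\log(1/\tau_n))$ in step $n$, and the sum of these increments over $n<\ell$ is $o(B)$. At each step the resulting bound supplies the suppositions needed for the next, because $h_j>h_{i-1}$ for $j\ge i$ at an allowed $\mathrm{copy}(i)$. This proves the first part by induction. From step $\ell$ on, all heights are zero and each step changes $r_i/\tau_n$ by a bounded factor. This proves the second part.

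Now let $y_{n+1}=y_n(1-r_{p,n+1}/r_{p,n})$. At steps without a copy the factor is $1-O(\tau_n)$, so any product of these factors is $1+o(1)$. A copy of level $h$ lowers $h_p$ to at most $h-1$. By Eq. (4.7), it multiplies $|y|$ by a number whose logarithm lies between $0.4\cdot2^hB$ and $1.1\cdot2^hB$. Choose $y_0=\delta>0$ so that $|y_\ell|=e^{-3B}$. By Eq. (4.1),

$$2^JB\le\log(1/\delta)\le2\ell\,2^JB. \tag{4.8}$$

We next show that

$$y_n=o(r_{p,n}),\qquad y_{n+1}-y_n=o(\tau_nr_{p,n})\qquad(n<\bar n). \tag{4.9}$$

Let $n<\ell$, and let $h$ be the value of $h_p$ before step $n$. If $h\ge1$, the first copy at or after step $n$ has level at least $h$. Each of the levels $1,\dots,h-1$ occurs at least three times after that copy. Thus

$$\log(1/|y_{n+1}|)\ge3B+1.2(2^h-2)B-o(1)=(1.2\cdot2^h+0.6)B-o(1),$$

and this plainly holds for $h=0$ too. Since $|y_n|\le2|y_{n+1}|$, Eq. (4.9) follows from Eq. (4.7). For $\ell\le n<\bar n$ it follows from $|y_n|\asymp e^{-3B}$, $r_{p,n}\ge e^{-2.6B-o(B)}$, and $y_{n+1}-y_n=O(\tau_n|y_n|)$.

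Finally let $v_0=-2A\tau_0$, and let $v_{n+1}$ be the value at $(\xi',y')$ of the linearization of $W$ at $(\xi,y)$, the point of step $n$:

$$v_{n+1}=\sum_i\xi_i'+A\big(2\xi^T\xi'-\|\xi\|^2+2yy'-y^2\big).$$

The bracket is $-(2+o(1))\tau_{n+1}$, and the sum is at most $3\tau_{n+1}$ in modulus. Hence $-3A\tau_n\le v_n\le-\frac32A\tau_n$ for $n\le\bar n$, and

$$\mu:=v_{n+1}-v_n\ge A\tau_n\qquad(n<\bar n). \tag{4.10}$$

*The trial sequence is Newton's.* Fix $n<\bar n$. By construction, $x_{n+1}$ satisfies all the inequalities (4.3) linearized at $x_n$. Equality holds for $G=\pm yr_p$ and, for each $i$, for at least one $G=-\xi_i-P_i$. We seek multipliers $\mu\theta_\pm/(2m)$ and $\mu\theta_i/(2m)$ for these $m+2$ inequalities. The $v$, $y$, and $\xi$ components of Eq. (2.2) become

$$\theta_++\theta_-+\sum_i\theta_i=2m,\qquad (\theta_+-\theta_-)\,r_p=\frac{y-y'}{\mu}-2Ay,$$

$$\sum_i\theta_i\big(e_i+\nabla P_i(\xi)\big)=\sum_ie_i-\frac{\xi-\xi'}{\mu}+2A\xi+(\theta_+-\theta_-)\,y\,e_m,$$

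where the $e_i$ are the unit vectors of $\mathbb R^m$.

By Eqs. (4.9) and (4.10), the second equation gives $\theta_+-\theta_-=o(1)$. The matrix of the third is $I+o(1)$, and $\|\xi-\xi'\|/\mu\le2/A\le\frac14$. So it has a solution with every $\theta_i\in[\frac12,\frac32]$. The first then gives $\theta_++\theta_-\ge m/2$. All the multipliers are positive, and therefore $x_{n+1}=N(x_n)$.

*The limit.* Continue the Newton sequence beyond $\bar n$. By convexity every $S(x)$ contains the origin, so $\|x_n\|$ is nonincreasing. At each step the multipliers add up to $v_{n+1}-v_n$, and $|\partial f_G/\partial y|\le C\|x\|$. By Eq. (2.2), the total change of $y$ after step $\bar n$ is at most

$$C\|x_{\bar n}\|\sum_{n\ge\bar n}(v_{n+1}-v_n)\le2C\|x_{\bar n}\|^2=O(e^{-3.2B}).$$

Since $|y_{\bar n}|\asymp e^{-3B}$, the $y$ coordinate of $\Phi(x_0)$ has modulus at least $e^{-4B}$.

Let $\tilde x_0$ be $x_0$ with $y_0=\delta$ replaced by $0$. The system is unchanged by $y\mapsto-y$, and nearest points are unique, so the sequence from $\tilde x_0$ stays in the hyperplane $y=0$. Using Eq. (4.8), we obtain

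$$\|\Phi(x_0)-\Phi(\tilde x_0)\|\ge e^{-4B}\ge\exp(-4\cdot2^{-J}\Lambda). \tag{4.11}$$

(4.12) **Proposition.** For the system (4.3) there is a $c>0$ with the following property. For every sufficiently small $\delta$ there are two points at distance $\delta$, tending to the origin with $\delta$, whose Newton limits differ by at least $\exp\big(-\Lambda e^{-c(\log\Lambda)^{p/(p+1)}}\big)$.

*Proof.* For fixed $M$, the number $y_0$ depends continuously on $B$. By Eq. (4.8) it tends to zero as $B\to\infty$, and for $B=3^\ell$ it satisfies $\log\log(1/y_0)\le C_0M^{p+1}$ with a constant $C_0$. Given $\delta$, let $M=\lfloor(C_0^{-1}\log\Lambda)^{1/(p+1)}\rfloor$. Then some $B\ge3^\ell$ gives $y_0=\delta$. Apply Eq. (4.11) with $J=M^p$, and note that $\|x_0\|=O(e^{-\ell})$. Q.E.D.

## 5. The Main Result

We can now bound the quantity in Eq. (1.2) from both sides.

(5.1) **Theorem.** Let $f$ and $g$ be real analytic on $\mathbb R^k$. Suppose that the Newton sequence from $x_0$ converges, and that its terms and its limit are regular; for example, $x_0$ may be a regular solution. Then $\Phi$ is defined on a neighborhood $U$ of $x_0$, and the following hold with $\Lambda=\log(1/\delta)$.

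(a) For each $\varepsilon>0$ and all sufficiently small $\delta$, we have $\omega_U(\delta)\le\exp(-\Lambda^{1-\varepsilon})$.

(b) If $f$ and $g$ are polynomials with rational coefficients, there is a $C$ such that, for all sufficiently small $\delta$,

$$\omega_U(\delta)\le\exp\big(-\Lambda\,e^{-C(\log\Lambda)^{1-1/(k+1)}}\big).$$

In the other direction:

(c) For each $k\ge7$ there are a constant $c>0$ and a system of $3k-12$ convex quadratic inequalities in $\mathbb R^k$, with integer coefficients, regular at every point and solved by the origin, such that for every small neighborhood $U$ of the origin and all sufficiently small $\delta$,

$$\omega_U(\delta)\ge\exp\big(-\Lambda\,e^{-c(\log\Lambda)^{1-1/(k-5)}}\big).$$

For this system, $\Phi$ is not Hölder continuous of any order on any neighborhood of the origin.

*Proof.* Part (c) is Proposition (4.12), since $p+1=k-5$.

For (a) and (b), let $\bar x$ be the limit of the sequence. By Eq. (2.4), $N$ is continuous near each regular point, so $N(\bar x)=\bar x$ and $\bar x$ is a solution. Some fixed iterate of $N$ carries a closed ball about $x_0$ into the neighborhood of $\bar x$ given by Proposition (2.6). This iterate is continuous and subanalytic, hence Hölder continuous. It changes $\Lambda$ by at most a constant factor, which does not affect the form of the bounds. So it suffices to consider two starting points $x,\tilde x$ in that neighborhood, with $\|x-\tilde x\|\le\delta$.

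Put $n=\lceil\log_2\Lambda\rceil$. Suppose that $\eta>0$ and $t_1\le\dots\le t_{k+1}$ satisfy

$$\log(4E_{i-1})\le\eta t_i\quad(1\le i\le k+1),\qquad \Lambda e^{-\eta n}\ge E_{k+1}. \tag{5.2}$$

The inequality $\|T^jx-T^j\tilde x\|\le\exp(-\Lambda e^{-\eta j})$ holds for $j=0$. Whenever it holds for some $j<n$, Proposition (3.2) shows that it holds for $j+t_i$ with some $i$. It therefore holds for some $j$ between $n$ and $n+t_{k+1}$. By Eq. (2.3), both sequences are then within $\delta$ of their limits. Thus

$$\|\Phi(x)-\Phi(\tilde x)\|\le3\exp\big(-\Lambda e^{-\eta(n+t_{k+1})}\big). \tag{5.3}$$

For (a), assume $\varepsilon<1$ and take $\eta=\frac12\varepsilon\log2$. Since $E_{i-1}$ depends only on $t_1,\dots,t_{i-1}$, we can choose the $t_i$ successively, independently of $\delta$, to satisfy the first condition in Eq. (5.2). The number $\Lambda e^{-\eta n}$ is of order $\Lambda^{1-\varepsilon/2}$. So the second condition holds for small $\delta$, and Eq. (5.3) gives (a).

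For (b), take $t_i=M^i$. By Proposition (3.3) there is a $C_1$, independent of $M$, with $\log(4E_i)\le C_1M^i$ for $0\le i\le k+1$. Let

$$M=\Big\lfloor\Big(\frac{\log\Lambda}{2C_1}\Big)^{1/(k+1)}\Big\rfloor,\qquad\eta=\frac{C_1}{M}.$$

Then $E_{k+1}\le\Lambda^{1/2}$ and $\eta(n+t_{k+1})=O\big((\log\Lambda)^{k/(k+1)}\big)$. So Eq. (5.2) holds for small $\delta$, and Eq. (5.3) gives (b). Q.E.D.

*Remark.* Under the hypotheses of (b), $d$ digits of the limit are determined by $d\exp\big(C(\log d)^{1-1/(k+1)}\big)$ digits of the starting point, for large $d$. For the system in (c), the worst case requires $d\exp\big(c(\log d)^{1-1/(k-5)}\big)$ digits, which exceeds $d$ times any power of $\log d$. The rows of $f'$ in that system are nonnegatively independent everywhere, so the stronger hypothesis of [Robinson (1972)] does not remove the effect.

*Remark.* The pair of points in (c) depends on $\delta$, and nothing is asserted about typical starting points. We have not closed the gap between $k-5$ and $k+1$, and we give no lower bound for $k\le6$.

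### References

1. Aragón Artacho, F. J., Dontchev, A. L., Gaydu, M., Geoffroy, M. H., Veliov, V. M.: Metric regularity of Newton's iteration. *SIAM J. Control Optim.* **49**, 339–362 (2011)
2. Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer (2006)
3. Beyn, W.-J.: On smoothness and invariance properties of the Gauss–Newton method. *Numer. Funct. Anal. Optim.* **14**, 503–514 (1993)
4. Daniel, J. W.: Newton's method for nonlinear inequalities. *Numer. Math.* **21**, 381–387 (1973)
5. Daniel, J. W.: The continuity of metric projections as functions of the data. *J. Approx. Theory* **12**, 234–239 (1974)
6. Dontchev, A. L., Rockafellar, R. T.: Newton's method for generalized equations: a sequential implicit function theorem. *Math. Program.* **123**, 139–159 (2010)
7. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540 (1996)
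8. Griewank, A.: Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.* **1**, 35–54 (1992)
9. Pshenichnyi, B. N.: Newton's method for the solution of systems of equalities and inequalities. *Math. Notes* **8**, 827–830 (1970)
10. Robinson, S. M.: Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19**, 341–347 (1972)
11. Robinson, S. M.: Some continuity properties of polyhedral multifunctions. *Math. Programming Study* **14**, 206–214 (1981)
12. Robinson, S. M.: Generalized equations and their solutions, part II: applications to nonlinear programming. *Math. Programming Study* **19**, 200–221 (1982)
13. Solernó, P.: Effective Łojasiewicz inequalities in semialgebraic geometry. *Appl. Algebra Engrg. Comm. Comput.* **2**, 1–14 (1991)
14. Zhang, R.: Newton retraction as approximate geodesics on submanifolds. arXiv:2006.14751 (2020)
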